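# The last excursion in the Battle of the Sexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite population, the four strategies of the Battle of the Sexes coexist until a rare fluctuation removes one of them. We determine the shape of this fluctuation for the Moran process as the population size $N$ tends to infinity. The result covers every fixed cyclic $2\times2$ bimatrix game with positive fitnesses, apart from explicit borderline cases. Four numbers, computed from the eigenvalues at the corners of the phase space, decide between two scenarios. If one of them is below $1/2$, the population makes a bounded number of turns, and the first strategy to be lost is at that moment the fitter one of its sex. Otherwise the population makes of order $\log\log N$ turns, approaching the boundary doubly exponentially fast. In the symmetric game the transition occurs at selection strength $1/4$. For Dawkins's payoffs we identify the surviving pair in two ranges of the selection strength, and the two pairs differ.

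## 1. Introduction

Replicator equations can predict permanent coexistence where a finite population must eventually lose diversity. The Battle of the Sexes [2, 3] is a standard example. Philanderers favour coy females, these favour faithful males, these favour fast females, and fast females favour philanderers again. Cremer, Reichenbach and Frey [1] studied the corresponding Moran process. They described its quasi-stationary state and found an extinction time exponential in $N$, replacing the square phase space by a disc with a fitted exit radius.

Here we ask what that disc hides. *How many times does the population go round the square on its way to extinction, where does it hit the boundary, and which strategy is lost?* The boundary is a repelling cycle of four saddles, along which motion costs nothing. Comparing the exponential costs of reaching different sides therefore gives no answer.

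Several earlier works come close. For rock-paper-scissors with neutral cycles, Berr et al. [4] derived a zero-one law from the side that the outermost orbit approaches most closely, and argued that it extends to stable coexistence. WKB methods have been used to compare extinction routes [5, 6]. In particular, Gottesman and Meerson [5] observed an optimal path on which prey nearly vanish and then recover while the predators die. Such a rebound is the basic event below. Large excursions of multitype birth-and-death processes are studied rigorously in [11]. For diffusions, exit near a single saddle can follow a Weibull law [9], exit through an unstable periodic orbit is periodic in the logarithm of the noise [7, 8], and polynomially rare transitions in heteroclinic networks are analysed in [10]. We know of no description of the exponentially rare escape to a repelling cycle of saddles.

We attach to each strategy a number $m_k$, the largest product of successive eigenvalue ratios starting at its corner. Assuming positive fitnesses and $m_k\notin\{1/2,1\}$, we prove the following for large $N$.

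- Only a strategy with $m_k<1$ can be lost first.
- If some $m_k<1/2$, the first strategy lost satisfies this inequality. It is lost near a corner where selection favours it, after a bounded number of turns.
- Otherwise the number of turns is an explicit constant times $\log\log N$, up to a bounded error.

The threshold has a simple heuristic explanation. Suppose a strategy has frequency $\delta$ as the population heads for the corner where it will invade. A fluctuation may push it down to $\epsilon$ and then release it. Compared with killing it, this saves a cost of order $N\epsilon$. The delay depresses a later strategy to frequency $(\epsilon^2/\delta)^m$, and killing that one costs of order $N(\epsilon^2/\delta)^m$. For small $\delta$ the exchange can pay only if $m>1/2$. The best choice is then $\epsilon\approx\delta^{m/(2m-1)}$, and the same reasoning applies again.

Section 2 defines the model, and Section 3 treats orbits near the boundary. Section 4 estimates the process conditioned on extinction. Section 5 states and proves the theorem, and Section 6 concludes.

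## 2. Stochastic model

We label the strategies modulo 4: philanderer $0$, coy $1$, faithful $2$, fast $3$. Each sex has $N$ individuals, and $p_k$ is the frequency of $k$ within its sex, so $p_k+p_{k+2}=1$. We take $N$ even, so that the mid-lines of the square consist of lattice points. The fitnesses are

$$f_k=A_kp_{k-1}+A'_kp_{k+1},\qquad A_k,A'_k>0,\qquad R_k:=A_k/A'_{k+2}>1. \tag{1}$$

The last condition says that $k$ is the best reply to $k-1$. The symmetric game of [1] has $A_k=1$ and $A'_k=1-2\omega$, where $0<\omega<1/2$ is the selection strength.

As in [1], the number $Np_k$ has per-capita birth and death rates

$$p_{k+2}f_k/\phi_k\quad\text{and}\quad p_{k+2}f_{k+2}/\phi_k,\qquad \phi_k=p_kf_k+p_{k+2}f_{k+2}.$$

We call their difference $r_k$. Both rates are smooth on the closed square. The death rate is at most $1$, and the ratio of birth to death rate is at most $R_k$.

*Side* $k$ is $\{p_k=0\}$, *corner* $k$ is $\{p_k=p_{k+1}=0\}$, and *quadrant* $Q_k$ is $\{p_k,p_{k+1}\le1/2\}$. Put $p_{\min}=\min_kp_k$. The process starts in the core $K=\{p_{\min}\ge\eta_0\}$, where $\eta_0$ is a sufficiently small constant depending on the game. *Gate* $k$ is the segment $\{p_{k+1}=1/2,\ p_k<\eta_0\}$ between $Q_{k-1}$ and $Q_k$. The value of $p_k$ on it is the *clearance*.

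Let $\tau$ be the first time a strategy is lost. The *last excursion* is the path between the last visit to $K$ and $\tau$. To count its turns, we lift it to the universal cover of the complement of $K$. Sides, gates and quadrants are then numbered by integers, and the excursion starts in $Q_0\cup\dots\cup Q_3$. We study three quantities:

- $J$, the number of the side where it ends. Strategy $J$ mod 4 is lost first, after $J/4+O(1)$ turns.
- $B=p_{J+1}(\tau)$, the distance from the exit point to corner $J$.
- $\delta_j$, the clearance at its first visit to gate $j$.

Let $\tau_K$ be the hitting time of $K$, and put

$$h(z)=P_z(\tau<\tau_K),\qquad P^*_z=P_z(\,\cdot\mid\tau<\tau_K).$$

The process is Markov under $P^*$. By decomposition at the last visit to $K$, the law of the last excursion is a mixture of the $P^*_z$ with $z$ adjacent to $K$.

Constants $c,C>0$ do not depend on $N$ or on the state, and $x\asymp y$ means $c\le x/y\le C$. The symbol $O_P(1)$ denotes a tight sequence of random variables.

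## 3. Deterministic dynamics

The adjusted replicator equations are $\dot p_k=r_kp_k$. On side $k$ we have $r_{k-1}\ge cp_{k+1}$ and $r_{k+1}\le-cp_{k-1}$, so the flow runs towards corner $k$. At that corner strategy $k$ has birth and death rates $(R_k,1)$, and strategy $k+1$ has rates $(1/R_{k-1},1)$. Put

$$\lambda_k=R_k-1,\qquad \mu_k=\frac{1-1/R_{k-1}}{R_k-1},\qquad m_k=\max_{j\ge0}\mu_k\mu_{k+1}\cdots\mu_{k+j}.$$

The saddle has eigenvalues $\lambda_k$ and $-\mu_k\lambda_k$. Since $\pi:=\mu_0\mu_1\mu_2\mu_3=(R_0R_1R_2R_3)^{-1}<1$, the maximum is attained with $j\le3$. We assume throughout that

$$m_k\notin\{1/2,1\}\quad\text{for all }k. \tag{G}$$

We call $k$ *exposed* if $m_k<1$, and a *trap* if $m_k<1/2$. An exposed strategy exists: take the last $k\ge0$ at which $\mu_0\cdots\mu_{k-1}$ is maximal. Let $k^+$ be the first exposed integer after $k$. Then $m_k=\mu_kq_k$, where

$$q_k=\max(1,m_{k+1})=\mu_{k+1}\cdots\mu_{k^+-1}.$$

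Inside $Q_k$ we drop the index $k$ and write

$$a=p_k,\quad b=p_{k+1},\quad v=(ba^\mu)^q=b^qa^m,\quad \sigma=\min(a,v),\quad \kappa=a/v.$$

Note that $v\le b$ and $\sigma\le p_{\min}$. On a gate the two definitions of $\sigma$ agree up to a bounded factor, and on gate $k$ we use that of $Q_k$.

We need to follow perturbed orbits. Call a unit time step $[n,n+1]$ of a path *$\ell$-regular* if, for all $i$ and $t\le1$,

$$\Big|\log\frac{p_i(n+t)}{p_i(n)}-\int_n^{n+t}r_i\,ds\Big|\le\Big(\frac{\ell}{p_i(n)}\Big)^{1/3}.$$

**Lemma 1.** *There is a constant $M\ge1$ with the following property. Start a path in $Q_k\setminus K$, and stop it at gate $k+1$, in $K$, or when $p_{\min}<M\ell$. If all steps begun before then are $\ell$-regular, then for $t\le t'$ up to the stop,*

$$a_{t'}\ge ce^{c(t'-t)}a_t,\qquad b_{t'}\le Ce^{-c(t'-t)}b_t,\qquad b_ta_t^\mu\asymp b_0a_0^\mu .$$

*The constants depend only on the game.*

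*Proof.* Choose $\rho$ and $c$ such that $r_{k+1}\le-2c$ when $a\le\rho$, $b\le3/4$, and $r_k\ge2c$ when $b\le\rho$, $a\le3/4$. Take $\eta_0<\rho/2$. For large $M$, the error accumulated in any $\log p_i$ over $[t,t']$ is at most $c(t'-t)+1/10$.

Until $a$ reaches $\rho$, the frequency $b$ therefore decays exponentially and stays below $3/4$. After a bounded time $b\le\rho$, and from then on $a$ grows exponentially. Once $a$ has reached $\rho$, being outside $K$ forces $b<\eta_0$, so the path stops within a bounded time. This proves the first two bounds.

They imply that $\int(a+b)\,dt$ and the sum of all step errors in $\log a$ and $\log b$ are bounded. Since $r_{k+1}+\mu r_k=O(a+b)$, the third bound follows. ∎

We restart the steps at each new gate. A regular path thus maps a clearance $\delta$ at gate $k$ to one of order $\delta^{\mu_k}$ at gate $k+1$. From $Q_k$ it reaches gate $k^+$ with clearance $\asymp v$, and each gate $j$ in between with clearance $\asymp v^{1/m_j}$, unless it is stopped earlier. Also, in each quadrant only boundedly many steps begin with $p_{\min}$ in a given interval $[y,2y]$.

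## 4. Stochastic description

We often add failure probabilities over steps. If their conditional values sum to at most $\epsilon$ along every path up to the first failure, then a failure has probability at most $\epsilon$.

### 4.1 Rough estimates

**Lemma 2.** *Let $X$ jump by $\pm1$ with bounded predictable per-capita rates whose difference is $r$. Put $\Delta_t=\log(X_t/X_0)-\int_0^tr\,ds$. For $0<\xi\le1$,*

$$P\big(\sup_{t\le1}|\Delta_t|>\xi\big)\le Ce^{-cX_0\xi^2}.$$

*Proof.* We may assume $X_0\xi^2$ is large. Stop when $|\Delta|>\xi$; until then $X\asymp X_0$. For $1\le|\theta|\le X_0$, expanding $(1\pm1/X)^\theta$ shows that $\exp(\theta\Delta_t-C\theta^2t/X_0)$ is a supermartingale. Take $\theta=\pm X_0\xi/(2C)$. ∎

Hence a step begun with $p_{\min}\ge\ell$ fails to be $\ell$-regular with probability at most

$$C\exp\big(-cN\ell^{2/3}p_{\min}^{1/3}\big). \tag{2}$$

Each jump of the rarest strategy is downward with probability bounded below. Outside $K$ this gives

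$$h\ge e^{-CNp_{\min}}. \tag{3}$$

**Lemma 3.** *Outside $K$ we have $ce^{-CN\sigma}\le h\le Ce^{-cN\sigma}$. Moreover, except with probability $Ce^{-cN\sigma}$, the process enters $K$ before $\tau$ and within a time bounded in terms of $\sigma$ alone.*

*Proof.* For the upper bound assume $N\sigma\ge1$, and let $\ell$ be a small multiple of $\sigma$. Along a regular path the first four clearances are at least $c\sigma$. A full turn takes a clearance $\delta<\eta_0$ to at least $c\delta^\pi$, which exceeds $2\delta$ for small $\eta_0$. So $p_{\min}\ge c2^{j/4}\sigma\ge M\ell$ in the $j$th quadrant visited. The path must therefore enter $K$, within a time bounded in terms of $\sigma$. The sum of (2) along it is at most $Ce^{-cN\sigma}$.

The lower bound follows from (3) if $\sigma=a$ or if $\sigma$ is not small. Otherwise let $\ell$ be a large multiple of $\max(v,1/N)$. By (2), with probability at least $1/2$ the path is regular until it reaches gate $k^+$ or $p_{\min}<M\ell$. It avoids $K$, because $ba^\mu$ is small in each quadrant on the way. The clearance at gate $k^+$ would be at most $Cv<M\ell$. In either case it reaches $p_{\min}<M\ell$, and (3) applies. ∎

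By the strong Markov property, Lemma 3 gives

$$P_z^*(\sigma\text{ ever reaches }y)\le Ce^{CN\sigma(z)-cNy}. \tag{4}$$

**Lemma 4.** *Under $P_z^*$, except with probability $C/(Np_{\min})$, all frequencies change by at most a bounded factor during the first step, and this step is $\ell$-regular for $\ell=C\max(\sigma,1/N)$.*

*Proof.* Put $n=Np_i$. Under $P$, the probability that strategy $i$ makes $n/2$ jumps within time $t_0$ is at most $(Ct_0)^{n/2}$, by a Poisson tail bound. For small $t_0$, dividing by (3) leaves at most $e^{-n}$. Iterating $\lceil1/t_0\rceil$ times proves the first claim.

Let $\ell_0$ be a large multiple of $\max(\sigma,1/N)$. If $p_i\ge\ell_0$, Lemmas 2 and 3 bound the $P^*$-probability of an error above $(\ell_0/p_i)^{1/3}$ by

$$C\exp\big(CN\sigma-cN\ell_0^{2/3}p_i^{1/3}\big)\le Ce^{-c(Np_i)^{1/3}}.$$

If $p_i<\ell_0$, the error is bounded by the first claim. A large multiple of $\ell_0$ therefore serves as $\ell$. ∎

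### 4.2 Reversal of selection near a corner

In this subsection the state lies in $Q_k$, with $k$ exposed. A linear birth-and-death process with rates $(R,1)$, started from one individual, has a generating function $F_t$ satisfying [12]

$$\frac1{1-F_t(\zeta)}=\frac R\lambda+e^{-\lambda t}\Big(\frac1{1-\zeta}-\frac R\lambda\Big),\qquad\lambda=R-1. \tag{5}$$

**Lemma 5.** *If $a<\eta_0/2$, then $h\ge\frac12R^{-Na}$. There is $\nu\in(0,1]$ such that, if $b+\kappa$ is small,*

$$h\le CR^{-Na}\exp\big(CNa(b+\kappa)^\nu\big).$$

*Proof.* Put $n=Na_0$. The ratio of birth to death rate is at most $R$, so $R^{-Na}$ is a submartingale. Hence $Na$ hits $0$ before $2n$ with probability at least $R^{-n}/(1+R^{-n})$. This proves the lower bound.

For the upper bound, fix a large constant $M_1$ and define $T$ by $e^{-T}=\kappa_0^{1/(2q)}$. Stop when $a\ge M_1a_0$ or $b$ leaves $(b_0e^{-T}/2,\,2b_0)$. Since $b_0\ge a_0/\kappa_0$, both $a$ and $b$ are $O(b_0)$ until then. There are three cases.

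*The frequency $b$ causes the stop by time $T$.* The jumps of $Nb$ are biased downward, and $Nb$ dominates a pure death process of rate 1. So this case has probability at most $e^{-cNb_0}+e^{-Nb_0e^{-T}/8}$. This is at most $2R^{-n}$, because $b_0e^{-T}\ge a_0\kappa_0^{-1/2}$.

*The frequency $a$ causes the stop by time $T$.* At that moment $v\ge2^{-q}\kappa_0^{-1/2}a_0\ge M_1a_0$. Lemma 3 bounds the subsequent value of $h$ by $Ce^{-cM_1n}\le CR^{-n}$.

*There is no stop by time $T$.* This includes the case that $a$ hits zero first. Couple $Na$ above a linear process $X$ with $X_0=n$ and rates $(R',1)$, where $R'=R-Cb_0$. Then $X_T\le M_1n$. Put $\epsilon=e^{-(R'-1)T/2}\le\kappa_0^{\lambda/(8q)}$. By (5), the generating function of this process satisfies $F_T(1-\epsilon)\le1/R'+\epsilon$. Therefore

$$P(X_T\le M_1n)\le(1-\epsilon)^{-M_1n}(1/R'+\epsilon)^n\le R^{-n}e^{Cn(b_0+\epsilon)}.$$

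Adding the three contributions proves the lemma. ∎

Let $\tilde P$ be the law obtained by dividing the birth rate of $k$ by $R$ and multiplying its death rate by $R$. Under $\tilde P$, strategy $k$ has growth rate $-\lambda+O(a+b)$. The total jump rate changes by $Na\,O(a+b)$. Suppose $a_0\le b_0$, and let $S$ be a bounded stopping time up to which $a\asymp a_0$ and $b\asymp b_0$. On the history up to $S$,

$$\frac{dP}{d\tilde P}=R^{N(a_S-a_0)}\,e^{O(Na_0b_0)}. \tag{6}$$

**Lemma 6.** *Suppose $\kappa\le1$, and put $\varepsilon=(b+\kappa+1/(Na))^{\nu/3}$ at time zero. Except with $P^*$-probability $C/(Na_0)$, for all $t\le1$,*

$$\log\frac{a_t}{a_0}=-\lambda t+O(\varepsilon),\quad \log\frac{b_t}{b_0}=-\mu\lambda t+O(\varepsilon),\quad \log\frac{\kappa_t}{\kappa_0}=(2m-1)\lambda t+O(\varepsilon).$$

*Proof.* By Lemma 4 we may assume that $\varepsilon$ is small and that frequencies change by bounded factors. The same lemma gives the estimate for $b$, since $a/b\le\kappa$.

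Stop at the first time $S\le1$ with $|\log(a_S/a_0)+\lambda S|>\varepsilon$. We have $dP^*/dP=h(z_S)/h(z_0)$. Lemma 5 and (6) then give $dP^*/d\tilde P\le Ce^{CNa_0\varepsilon^3}$. Applying Lemma 2 under $\tilde P$ bounds the $P^*$-probability of this stop by

$$C\exp\big(CNa_0\varepsilon^3-cNa_0\varepsilon^2\big)\le Ce^{-c(Na_0)^{1/3}}.$$

The last estimate follows from $\kappa=a^{1-m}b^{-q}$ and $\mu q=m$. ∎

Thus the conditioning reverses selection on the invader while $\kappa$ is small. The sign of $2m-1$ decides whether $\kappa$ stays small.

## 5. Extinction

### 5.1 The result

**Theorem.** *Fix a game (1) satisfying (G) and a sufficiently small $\eta_0$. Start in $K$ and let $N\to\infty$ through even values. With probability tending to one, $J$ is exposed and the surviving pair is $\{J+2,J+3\}$ modulo 4.*

**(A)** *Suppose the game has a trap. Then $J=O_P(1)$, and $J$ is a trap with probability tending to one. Moreover,*

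$$N^{\mu_J}B=D_N\,E_N^{\mu_J},$$

*where $\log D_N=O_P(1)$, and $E_N$ converges in law to a standard exponential variable, asymptotically independent of $(J,D_N)$. In particular, $f_J/f_{J+2}=R_J+o(1)>1$ at time $\tau$, in probability.*

**(B)** *Suppose the game has no trap. For exposed $k$ put $\gamma_k=m_k/(2m_k-1)>1$, and let $\Gamma$ be the product of these numbers over one turn. Then*

$$J=\frac{4\log\log N}{\log\Gamma}+O_P(1).$$

*Fix positive numbers $w_j$, indexed by the exposed integers, with $w_{j^+}=\gamma_jw_j$. There are random variables $\Theta_N$ with $\log\Theta_N=O_P(1)$ such that*

$$\max_j\big|\log(1/\delta_j)-\Theta_Nw_j\big|=O_P(1), \tag{7}$$

$$\Theta_Nw_J-O_P(1)\le\log N\le\Theta_Nw_{J^+}+O_P(1), \tag{8}$$

$$\log(1/B)=\mu_J(\log N-\Theta_Nw_J)+O_P(1). \tag{9}$$

*The maximum runs over the exposed gates visited.*

**The symmetric game.** Here $m_k=\mu_k=1-2\omega$. For $1/4<\omega<1/2$ the population exits at a corner. When the fitter strategy of one sex dies, the minority of the other sex has of order $N^{2\omega}$ members.

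For $0<\omega<1/4$, put $\gamma=(1-2\omega)/(1-4\omega)$ and $w_j=\gamma^j$. The population passes $\log\log N/\log\gamma+O_P(1)$ corners. Write $u=\log_\gamma(\log N/\Theta_N)$, with fractional part $\{u\}$. On the event that $u$ stays a fixed distance from the integers, (8) and (9) give, in probability,

$$\frac{\log(1/B)}{\log N}=(1-2\omega)\big(1-\gamma^{-\{u\}}\big)+o(1).$$

For a given phase $\Theta_N$, the exit exponent is thus periodic in $\log\log N$.

**Dawkins's game.** The male and female payoffs in [2] are $(15,-5)$ for philanderer and fast, $(0,0)$ for philanderer and coy, $(5,5)$ for faithful and fast, and $(2,2)$ for faithful and coy. (Two female entries are interchanged in the table of [1].) Take the fitness to be $1-\omega+\omega\cdot\text{payoff}$, with $\omega<1/6$. Then

$$\pi=\frac{1-6\omega}{1+14\omega},\qquad(\mu_0,\mu_1,\mu_2,\mu_3)=\big(\tfrac3{10},2\pi,\tfrac52,\tfrac23\big),$$

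$$(m_0,m_1,m_2,m_3)=\big(\max(\tfrac3{10},\tfrac32\pi),\ 5\pi,\ \tfrac52,\ \max(\tfrac23,\pi)\big).$$

The theorem gives the following outcomes, with probability tending to one.

| Selection strength | Turns | Lost first | Survivors |
|---|---|---|---|
| $0<\omega<1/46$ | order $\log\log N$ | fast females | faithful, coy |
| $1/46<\omega<1/16$ | order $\log\log N$ | fast females or philanderers, according to (8) | faithful, with coy or fast respectively |
| $1/16<\omega<9/74$, $\omega\ne1/11$ | bounded | philanderers | faithful, fast |

### 5.2 Passing a corner

All probabilities now refer to $P^*$ unless stated otherwise. We distinguish small, intermediate and large values of $\kappa$. Fix $\kappa_-<1$ so small that the errors in Lemma 6 at $t=1$ are below half the absolute values of the main terms whenever $b,\kappa,1/(Na)\le\kappa_-$. The constant $\kappa_+\ge1$ is chosen in Lemma 9.

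**Lemma 7 (descent).** *Start in $Q_k$, with $k$ exposed, $a$ small and $\kappa\le\kappa_-$. Let $L\ge1/\kappa_-$, and stop at the first integer time with $\kappa>\kappa_-$ or $Na<L$. Except with probability $C/L$, at integer times up to the stop,*

$$a_n\asymp a_0e^{-\lambda n},\qquad b_n\asymp b_0e^{-\mu\lambda n},\qquad\kappa_n\asymp\kappa_0e^{(2m-1)\lambda n},$$

*and if $k$ is a trap, the stop is caused by $Na<L$. The constants do not depend on $L$. If $m>1/2$, the failure probability is also at most $C/(Na_0\kappa_0^{1/(2m-1)})$.*

*Proof.* While $b>\kappa_-$, Lemma 4 shows that $b$ decays at a rate bounded below, because $a$ is small. This lasts a bounded number of steps, during which $\kappa\le Ca^{1-m}<\kappa_-$.

Afterwards Lemma 6 shows that $a$ and $b$ decrease geometrically. It also shows that $\kappa$ decreases geometrically for a trap, and increases geometrically otherwise. Hence $\sum_n\varepsilon_n\le C$, which gives the three estimates. The failure probabilities $C/(Na_n)$ form a geometric sum. Every step begins with $Na_n\ge L$ and, if $m>1/2$, with $a_n\ge ca_0\kappa_0^{1/(2m-1)}$. ∎

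**Lemma 8 (rebound).** *Start in $Q_k$, with $k$ exposed, $a$ small and $\kappa_-\le\kappa\le\kappa_+$. There is a constant $T$ such that, except with probability $C/(Na_0)$, at some integer time $n\le T$ either $\kappa>\kappa_+$, or $k$ is a trap and $\kappa<\kappa_-$. Meanwhile $a$ and $b$ change by bounded factors.*

*Proof.* Here $b_0\to0$ and $a_0/b_0\to0$ as $a_0\to0$. Fix $T$ and let $a_0$ be small. By Lemma 4, except with probability $C_T/(Na_0)$, frequencies change by bounded factors up to time $T$, and $b_n$ is within a factor 2 of $b_0e^{-\mu\lambda n}$. Let $\mathcal A$ be the event that this holds but the conclusion fails.

Put $\lambda_*=\lambda m/(1-m)$. Since $a=(\kappa b^q)^{1/(1-m)}$, on $\mathcal A$ we have

$$a_n\le C_*a_0e^{-\lambda_*n}\qquad(n\le T),$$

with $C_*$ independent of $T$. For a trap we also have $a_n\ge C_*^{-1}a_0e^{-\lambda_*n}$.

Now $\lambda_*<\lambda$ for a trap, and $\lambda_*>\lambda$ otherwise. In both cases there is an integer $t$, independent of $T\ge t$, such that $|\log(a_t/a_0)+\lambda t|\ge1$ on $\mathcal A$. Lemma 2, applied to the first $t$ steps, gives $\tilde P(\mathcal A)\le Ce^{-c_*Na_0}$, with $c_*$ independent of $T$. By (6) and the lower bound in Lemma 5,

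$$P^*(\mathcal A)\le C\exp\Big(Na_0\big[C_*e^{-\lambda_*T}\log R+C_Tb_0-c_*\big]\Big).$$

Choose $T$ large, and then $a_0$ small. ∎

**Lemma 9 (free motion).** *Let $\kappa_+$ be large. Start in any $Q_k$, with $\kappa\ge\kappa_+$ and $v_0$ small. Except with probability $C/(Nv_0)$, the path next passes the gates $k+1,\dots,k^+$, and its clearance at $k^+$ is $\asymp v_0$.*

*Proof.* Assume $Nv_0\ge1$. By (4), $\sigma\le Cv_0$ at all times, except with probability $Ce^{-Nv_0}$. By Lemma 4 the steps are then $\ell$-regular, with $\ell=Cv_0$.

Apply Lemma 1 in successive quadrants. For large $\kappa_+$ we have $a\ge M\ell$ in the first one. The clearances at intermediate gates are $\asymp v_0^{1/m_j}$, which is much larger than $\ell$. So the condition $p_{\min}<M\ell$ can arise only through $b$ in the last quadrant.

There $ba^\mu\asymp v_0$. If $b<M\ell$, then $b\asymp v_0$ and $a\ge c$. Regularity now brings $a$ to $1/2$ in bounded time, and Lemma 4 keeps $b\asymp v_0$. The failure probabilities of the steps sum to at most $C/(Nv_0)$. ∎

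Start now at an exposed gate $j$ that is not a trap, with small clearance $\delta$ and large $N\delta^{\gamma_j}$. Initially $\kappa\asymp\delta^{1-m}$. During the descent, Lemma 7 gives

$$b\asymp(a/\delta)^\mu,\qquad\kappa\asymp\delta^ma^{1-2m}. \tag{10}$$

The descent thus ends with $a\asymp v\asymp\delta^{\gamma_j}$. By Lemmas 8 and 9, the next exposed gate is reached with clearance

$$\delta'\asymp\delta^{\gamma_j},\quad\text{except with probability }C/(N\delta^{\gamma_j}). \tag{11}$$

### 5.3 The last individuals

**Lemma 10.** *Let $k$ be exposed, and take a sequence of starting states with $Np_k$ positive and bounded.*

*(a) Suppose they lie in $Q_{k-1}\cup Q_k$, with $p_{k-1}\ge c$ and $Np_{k+1}^qp_k^m\to\infty$. Then with probability tending to one the path ends on side $k$, after a time $O_P(1)$. Meanwhile $Np_k=O_P(1)$, and $\log p_{k\pm1}$ change by $O_P(1)$.*

*(b) Suppose they lie in $Q_k$, with $Nv\asymp1$. Then with probability tending to one, one of two things happens. Either the path ends on side $k$ and $\log(B/b_0)=O_P(1)$. Or it ends on side $k^+$ and $\log(B(1-B))=O_P(1)$; in that case $N\delta_{k^+}=O_P(1)$ if gate $k^+$ is visited.*

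*Proof.* In both parts (3) gives $h\ge c$, so $P^*\le CP$. For fixed $L'$, the number $Np_k$ hits $0$ or $L'$ at a time $S=O_P(1)$. The other three numbers tend to infinity. By Lemma 2, the errors in their logarithms up to time $S$ tend to zero.

(a) Since $r_{k-1}\ge-Cp_k$, the frequency $p_{k-1}$ keeps a lower bound independent of $L'$. If $Np_k=L'$ at time $S$, then $N\sigma\ge cL'$ with probability tending to one. In $Q_{k-1}$ this uses $q_{k-1}=1$. By (4), that alternative has limiting probability at most $Ce^{-cL'}$. Let $L'\to\infty$.

(b) Put $\ell=L_1/N$. By (4) and Lemma 4, the steps begun with $p_{\min}\ge M\ell$ in the next four quadrants are $\ell$-regular, up to a failure probability that tends to zero as $L_1\to\infty$. Choose $L'$ to be a large multiple of $ML_1$.

If $Na$ hits zero at time $S$, the first alternative holds. Otherwise $\log(Nv)=O_P(1)$ at time $S$. As in Lemma 9, Lemma 1 carries the path to gate $k^+$, or to a point of the preceding quadrant with $b<M\ell$. At that moment $Np_{k^+}=O_P(1)$ and $\log p_{k^+-1}=O_P(1)$, while $p_{k^++1}\ge1/2$. Since $m_{k^+}<1$, part (a) applies to $k^+$. ∎

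### 5.4 Proof of the theorem

Choose $\eta_1$ so small that Lemmas 7–9 apply when $\sigma\le\eta_1$, and that (11) applies and gives $\delta'\le\delta/2$ when $\delta\le\eta_1$. Fix $\eta$ much smaller than $\eta_1$.

*The beginning of the excursion.* By Lemma 3 there is $T_1$ such that, under $P$, staying outside $K$ with $\sigma>\eta$ for time $nT_1$ has probability at most $(Ce^{-cN\eta})^n$. Also $h\ge e^{-CN}$. Hence under $P^*$ the path reaches $\sigma\le\eta$ in bounded time, with probability tending to one. A Poisson tail bound shows likewise that it makes $O(N)$ jumps meanwhile. So it makes boundedly many turns, and it arrives with $\sigma\asymp\eta$.

If the quadrant reached is not exposed, then $\kappa\ge v^{-(m-1)/m}\ge\kappa_+$. Thus in every case one of Lemmas 7–9 applies. Using each at most once, with probability tending to one we reach one of two situations:

- an exposed gate, with clearance in $[c(\eta),\eta_1]$;
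- a descent in the quadrant of a trap, starting with $a,b\ge c(\eta)$.

*Part (A).* By (11), the first situation leads to the second within one turn. Run the descent until $Na<L$, which fails with probability at most $C/L$. At its end $Na\asymp L$, $b\asymp a^\mu$ and $\kappa\to0$. Hence $Nv\to\infty$, and Lemma 10(a) applies. Letting $L\to\infty$ shows that $J$ is this trap and that $J=O_P(1)$.

Define $D_N=(R/\lambda)^\mu b/a^\mu$ at the first integer time of this descent with $Na\le\sqrt N$. By Lemma 7, $\log D_N=O_P(1)$. From then until $Na<L$, the errors of Lemma 6 sum to $o(1)+O(L^{-\nu/3})$. So $b/a^\mu$ is almost unchanged.

From the resulting state, with $n\asymp L$ individuals, $Na$ converges under $P$ to the linear process with rates $(R,1)$. By the proof of Lemma 10(a), the conditioning becomes conditioning on the extinction of that process. By (5), the remaining time $T$ has the limiting distribution

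$$P^*(T\le t)\to\Big(1-\frac{\lambda}{Re^{\lambda t}-1}\Big)^n.$$

As $n\to\infty$, the variable $E=(\lambda/R)ne^{-\lambda T}$ therefore becomes standard exponential, whatever the past. Finally,

$$B\sim be^{-\mu\lambda T}=N^{-\mu}(R/\lambda)^\mu(b/a^\mu)E^\mu .$$

Letting $N\to\infty$ and then $L\to\infty$ proves (A).

*Part (B).* Apply (11) repeatedly, as long as $N\delta_j^{\gamma_j}\ge L$. The clearances at least halve each time, so the total failure probability is at most $C/L$. We arrive at an exposed gate $j$ with $N\delta_j^{\gamma_j}<L$.

Run one more descent, with threshold $L$. By (10) it ends with $1\le Na\le CL$. With constants depending on $L$, at that moment

$$b\asymp(N\delta_j)^{-\mu_j},\qquad Nv\asymp(N\delta_j^{\gamma_j})^{1-2m_j}\ge c.$$

Every sequence of such states has a subsequence covered by part (a) or part (b) of Lemma 10. The following alternative therefore holds uniformly, with probability tending to one:

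- $J=j$ and $\log B=-\mu_j\log(N\delta_j)+O_P(1)$; or
- $J=j^+$, and both $\log(N\delta_j^{\gamma_j})$ and $\log B$ are $O_P(1)$.

In the second case, if gate $j^+$ is visited, then $\log(N\delta_{j^+})=O_P(1)$ as well. Letting $L\to\infty$, we obtain

$$\max_i\big|\log\delta_{i^+}-\gamma_i\log\delta_i\big|=O_P(1)$$

over consecutive exposed gates visited. The boundedly many gates met at the beginning have clearances of order one and do not affect this.

Define $\Theta_N=\log(1/\delta_i)/w_i$ at the highest exposed gate $i$ visited. Summing the last estimate backwards gives (7), because $w_i\sum_{i'>i}1/w_{i'}$ is bounded. At the first gate to which we applied (11), the clearance lies in $[c(\eta),\eta_1]$, and the error in (7) is at most a constant plus a term tending to zero in probability. For small $\eta_1$ this gives $\log\Theta_N=O_P(1)$.

The alternative above now gives (8) and (9). Since $w_i\asymp\Gamma^{i/4}$, (8) gives the formula for $J$.

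*The survivors.* In every case $Np_{J-1}(\tau)\to\infty$ in probability. On side $J$, strategy $J+1$ performs a random walk whose ratio of upward to downward steps is $1/R_{J-1}$. It is therefore lost with probability tending to one. ∎

## 6. Conclusions

Although extinction is an exponentially rare event, its final stage is governed by the linearization at four saddles. The condition $m_k<1$ selects the strategies at risk, in the spirit of the outermost orbit of [4]. The second threshold, $m_k=1/2$, has no counterpart in the deterministic flow. It separates corners where a fluctuation kills the invader from corners where it releases it at the last moment. If there is a single trap, or a single exposed strategy, the surviving pair is determined without computing an optimal path.

The theorem has limits. It does not identify the laws of $\Theta_N$ and $D_N$, or choose between several traps; these depend on the escape through the interior. It concerns a fixed game as $N\to\infty$ and gives no numerical range of validity. It excludes the borderline cases in (G), among them $\omega=1/4$ in the symmetric game. It also excludes the value $\omega=1/2$ simulated in [1], where some fitnesses vanish and the rates become singular at the corners.
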